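# Settling Times of Phase-Cohesive Transients in Droop-Controlled Inverter Networks: Bounds from Cycle Length and Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a droop-controlled inverter network, the maximum frequency deviation cannot grow while every line angle stays below a critical value. We ask how the topology limits the settling time of such a transient when the droop gains, line strengths, losses, and injections are all unknown. For the first-order model with constant voltages, we prove that the spread of the bus frequencies at time $t$ is $O(c\,\ell\log(2\ell)/t)$. Here $\ell$ is the diameter of the graph and $c$ is the length of its longest cycle ($c=2$ for a tree). The implied constant is absolute, though large, and the number of buses does not appear. On every connected graph the worst case is at least of order $(c+\ell)/t$. The bound is therefore sharp for bounded diameter, and sharp up to the logarithm for radial networks. When asymmetric line coefficients are allowed, some graphs require the product $c\ell$, up to logarithmic factors. Finally, on a uniform lossy feeder the spread can stay at least of order $1/t$ for a time exponential in the number of buses.

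## I. Introduction

After a fault, an operator needs to know whether the bus frequencies will synchronize again and how long this will take. For droop-controlled microgrids, both questions can be posed in a Kuramoto–Sakaguchi model [1], [2].

Smith, Jafarpour, and Bullo [1] addressed the first question. They showed that the maximum frequency deviation is non-increasing while all line angles are subcritical, and they used this fact to certify that trajectories stay subcritical. The monotonicity holds for arbitrary gains, line strengths, and losses. Their estimate of the decay rate is more restrictive, since it assumes lossless lines and depends on the parameters.

The other published estimates that we know of also involve the parameters. Exponential rates follow from spectral gaps [3], from semicontraction on smaller angle domains [4], or from lower bounds on the couplings of a cooperative system [5]. Slow relaxation near locked states is studied in [6]. For lossless networks, Brézis's theory of convex gradient flows [7] gives a $1/t$ rate, but in a Euclidean norm weighted by the droop gains. For general nonexpansive dynamics, the Baillon–Bruck estimate [8], [9] gives $t^{-1/2}$, with a prefactor that grows with the stiffness of the network.

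This paper asks what the topology alone says about the decay. Bounded line angles prevent one bus from running faster than another for long, but they do not obviously prevent sustained oscillation. Linear theory suggests that cycles govern such oscillation. Kellogg and Stephens [10], refining Dmitriev and Dynkin [11], confined the eigenvalues of a nonnegative matrix to a sector determined by the longest cycle of its graph. However, eigenvalues alone do not bound the transients of a non-normal system, and our system is also nonlinear.

*Contributions.* Our first contribution is a settling law for subcritical transients: the frequency spread is $O(c\,\ell\log(2\ell)/t)$, uniformly over all parameters and winding vectors. It yields bounds on frequency, ramping, and energy exchange for every trajectory certified by [1], including on lossy networks.

Our second contribution is a set of lower bounds. Every connected graph admits transients with spread of order $(c+\ell)/t$, even with reciprocal lines. With asymmetric coefficients, a family of meshed graphs requires the product $c\ell$ up to logarithms.

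Our third contribution is an example in which slow decay occurs without extreme parameters. On a feeder with $n$ identical buses and identical lossy lines, a fault at one bus leaves a spread at least of order $1/t$ until a time of order $2^{n/2}$.

The upper bound uses a two-point maximum principle, in the tradition of [12], [13], together with loop erasure [14]. The graph enters through an exchange argument that restricts how a maximizing walk can revisit a bus.

*Organization.* Section II states the model and the problem. Section III proves the settling law. Section IV gives the lower bounds, and Section V treats the feeder. Two lemmas are proved in the Appendix.

## II. Preliminaries and Problem Statement

### A. Notation

*Graphs.* Let $G$ be a connected undirected graph on $n\ge2$ buses, with neighborhoods $\mathcal N(i)$ and graph distance $\operatorname{dist}$. Its diameter is $\ell$. Its *circumference* $c$ is the length of its longest simple cycle, with $c=2$ if $G$ is a tree.

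*Matrices and logarithms.* A *Laplacian supported on $G$* is a matrix with zero row sums whose off-diagonal entries are non-positive and vanish between non-adjacent buses. It need not be symmetric. Logarithms are natural unless a base is shown, and $\log^+=\max\{\log,0\}$.

### B. Model

*Dynamics.* We use the model of [1]:
$$
d_i\dot\theta_i=f_i(\theta):=p_i-\sum_{j\in\mathcal N(i)}a_{ij}\sin(\theta_i-\theta_j-\phi_{ij}). \tag{1}
$$
The parameters satisfy $d_i>0$, $p_i\in\mathbb R$, $a_{ij}\ge0$, and $|\phi_{ij}|<\pi/2$, with no symmetry assumed. We call a line *reciprocal* if $a_{ij}=a_{ji}>0$ and $\phi_{ij}=\phi_{ji}\ge0$, and *lossless* if also $\phi_{ij}=0$.

Given nominal values $\omega^*$ and $p_i^*$, the power injection at bus $i$ is $p_{e,i}=p_i^*-d_i(\dot\theta_i-\omega^*)$. The maximum frequency deviation is $V=\|\dot\theta-\omega^*\mathbf 1\|_\infty$.

*Cohesive states.* Let $\Delta(\gamma)$ be the set of states in which the angle across each line $\{i,j\}$ has magnitude less than $\gamma_{ij}$. The critical angles are
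$$
\gamma^*_{ij}=\tfrac\pi2-\max\{|\phi_{ij}|,|\phi_{ji}|\}.
$$
A trajectory is *cohesive* on an interval if it stays in $\Delta(\gamma^*)$ there. It is *permanently cohesive* if, for some $\gamma<\gamma^*$, it stays in $\Delta(\gamma)$ for all $t\ge0$.

We lift trajectories to $\mathbb R^n$. A cohesive trajectory then lies in a convex set
$$
\mathcal P=\{\theta:\ |\theta_i-\theta_j-2\pi k_{ij}|<\gamma^*_{ij}\text{ for all lines }\{i,j\}\},
$$
where the fixed integers $k_{ij}$ encode its winding vector [15].

*Limitations of the model.* Equation (1) omits inertia, voltage dynamics, and line dynamics. Our upper bounds assume cohesiveness, which must be established separately, for instance by the certificates of [1].

### C. Problem Statement

With losses, the synchronous frequency is not known in advance. We therefore measure settling by the *frequency spread*
$$
W(t)=\max_i\dot\theta_i(t)-\min_i\dot\theta_i(t).
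$$
This is twice the smallest value of $V(t)$ over all choices of reference frequency.

**Definition 1 (Settling Constant).** The *settling constant* $\mathcal K(G)$ is the supremum of $T\,W(T)$ over all parameters of (1) on $G$, all $T>0$, and all trajectories that are cohesive on $[0,T]$.

Multiplying every $d_i$ by the same factor rescales time, so the optimal parameter-free bound on $W$ must be proportional to $1/t$. Thus $\mathcal K(G)/\varepsilon$ is the worst-case time for which a cohesive transient can keep its spread above $\varepsilon$. Our objective is to estimate $\mathcal K(G)$ from the graph.

## III. Main Theoretical Results

### A. The Settling Law

**Theorem 2 (Settling Law).** *Let $\theta$ solve (1) and be cohesive on $[0,T]$. Suppose that each line angle stays in an interval of length $\rho>0$ during this time; $\rho=\pi$ is always admissible. Then*
$$
W(T)\le \frac{C\rho\,c\,\ell\log(12\ell)}{T},\qquad C=4\cdot10^6 .
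$$
*In particular, $\mathcal K(G)\le \pi C\,c\,\ell\log(12\ell)$.*

We have not optimized $C$. The theorem is a scaling law, and its constant is too large for numerical certification.

Each certificate in [1] confines the trajectory to a set $\Delta(\gamma)$ with $\gamma\le\gamma^*$. The following consequences therefore need no further measurements.

**Corollary 3 (Certified Transients).** *Suppose that a solution of (1) stays in $\Delta(\gamma)$ for all $t\ge0$, where $\gamma\le\gamma^*$. Let $B=2C\|\gamma\|_\infty c\,\ell\log(12\ell)$ and $\delta_0=V(0)$. Then there is $\omega_{\rm syn}\in\mathbb R$ such that, for all $t>0$ and all buses $i$:*

1. *$|\dot\theta_i(t)-\omega_{\rm syn}|\le B/t$, and hence $V(t)\le|\omega_{\rm syn}-\omega^*|+B/t$;*
2. *$|\dot p_{e,i}(t)|\le (B/t)\sum_{j\in\mathcal N(i)}a_{ij}$;*
3. *$\int_0^t|p_{e,i}(s)-p_{e,i}(\infty)|\,ds\le d_iB\,\big(1+\log^+(2\delta_0t/B)\big)$.*

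*Proof.* By Lemma 4 below, the intervals $[\min_i\dot\theta_i(t),\max_i\dot\theta_i(t)]$ are nested. By Theorem 2, their lengths are at most $\min\{2\delta_0,B/t\}$. Let $\omega_{\rm syn}$ be their common point, which gives statement 1. Differentiating (1) gives statement 2. Integrating $d_i\min\{2\delta_0,B/s\}$ gives statement 3. ∎

### B. Groundwork

The first lemma is the standard comparison principle for cooperative systems. Its last assertion is the monotonicity behind [1].

**Lemma 4 (Comparison).** *Let $\theta$ solve (1), and let $z$ be a $C^1$ curve with residual $\xi_i=\dot z_i-f_i(z)/d_i$. Suppose that both lie in $\mathcal P$ on $[0,T]$. Then $u=z-\theta$ satisfies*
$$
\dot u=-L(t)u+\xi,
$$
*where $L(t)$ is a Laplacian supported on $G$, bounded in terms of the parameters. Consequently,*
$$
\max_iu_i(t)\le\max_iu_i(0)+\int_0^t\max_i\xi_i(s)\,ds,
$$
*and the reverse inequality holds for minima. Moreover, $\max_i\dot\theta_i$ is non-increasing and $\min_i\dot\theta_i$ is non-decreasing.*

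*Proof.* On $\mathcal P$, the Jacobian of the vector field has zero row sums. Its off-diagonal entries are $d_i^{-1}a_{ij}\cos(\theta_i-\theta_j-\phi_{ij})\ge0$ on lines and zero elsewhere. Averaging it along the segment from $\theta$ to $z$ gives $-L(t)$. The transition matrices of $\dot u=-L(t)u$ are row-stochastic, which gives the inequalities. Differentiating (1) shows that $\dot\theta$ satisfies an equation of the same form with $\xi=0$. ∎

We will work with the phase gained by a bus over a window of time.

**Lemma 5 (Phase Advances).** *Under the hypotheses of Theorem 2, there is $\omega\in\mathbb R$ such that*
$$
x(t)=\frac{\theta(t)-\theta(0)-\omega t\mathbf 1}{\rho},\qquad A_i(s,t)=x_i(t)-x_i(s)
$$
*have the following properties for $0\le s\le t\le T$:*

1. *$|x_i(t)-x_j(t)|\le\operatorname{dist}(i,j)$ for all $i,j$.*
2. *$|A_i(s,t)|\le4\ell$ for all $i$.*
3. *There are $b,\eta_0>0$, independent of $i,s,t$, such that if $0<\eta\le\min\{\eta_0,s\}$, then some $j\in\mathcal N(i)\cup\{i\}$ satisfies*
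$$A_j(s-\eta,t-\eta)\ge A_i(s,t)-b\eta^2.$$

*The same properties hold for $-x$.*

Statement 3 lets us trace a large advance backward in time along a *lazy walk*, that is, a sequence of buses $i_0,\dots,i_K$ in which consecutive terms are equal or adjacent. A *return* is a pair $k<m$ with $i_k=i_m$, and its *length* is $m-k$. The next lemma says that a walk without returns of moderate length must make steady progress along a shortest path.

**Lemma 6 (Milestones).** *Let $N\ge1$ be an integer. Suppose that a lazy walk $i_0,\dots,i_K$ has no return with length in $(N,2cN]$. Then there are indices $0=m_0<\dots<m_J\le K$, called milestones, such that:*

1. *the buses $i_{m_0},\dots,i_{m_J}$ are distinct and lie in this order on a shortest path of $G$, so that $J\le\ell$;*
2. *all gaps $m_{j+1}-m_j$, and the final gap $K-m_J$, are at most $2cN$.*

Lemmas 5 and 6 are proved in the Appendix.

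### C. Proof of the Settling Law

*Proof of Theorem 2.* Set
$$
\kappa=5\cdot10^5\,c\,\ell,\qquad M=4\kappa\log(12\ell).
$$
Define $\psi$ on $[0,1]$ by $\psi(0)=0$ and
$$
\psi'(r)=M-\kappa\log\big(1+\min\{Mr,11\ell\}\big).
$$
Then $\frac34M\le\psi'\le M$. Let $\Psi(s,t)=\psi(1-s/t)$. We claim that
$$
A_i(s,t)\le\Psi(s,t)\qquad\text{for all }i\text{ and }0\le s<t\le T. \tag{2}
$$
Taking $t=T$ and $s\uparrow T$ in (2) gives $\dot x_i(T)\le M/T$. The same argument applies to $-x$, so $W(T)\le2\rho M/T$, as required.

*Step 1: The worst window.* Suppose that (2) fails, and let $\sigma>0$ be the supremum of $A_i-\Psi$. Since $x$ is Lipschitz and $\Psi\ge0$, windows with $A_i-\Psi\ge\sigma/2$ have lengths bounded away from zero. Hence the supremum is attained, say at $(i_0,s_0,t_0)$.

Rescaling time preserves $\Psi$ and the properties in Lemma 5. We may thus assume that $t_0=1$, and we write $s_0=1-h$. From $\frac34Mh\le\psi(h)<4\ell$ we get $Mh<16\ell/3$.

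Consider the compact convex region
$$
\mathcal R=\{(s,t):\ \tfrac34\le s\le t\le1,\ \ t-s\le\tfrac32h\}.
$$
On $\mathcal R$, the quantity $r=1-s/t$ satisfies $r\le2h$. Thus $Mr<11\ell$ and $-\psi''(r)=\kappa M/(1+Mr)$. It follows that, on $\mathcal R$,
$$
\partial_s\partial_t\Psi=\frac{\psi'(r)}{t^2}-\frac{s\,\psi''(r)}{t^3}\ \ge\ \Gamma:=\frac{\kappa M}{3(1+Mh)}, \tag{3}
$$
$$
-(\partial_s+\partial_t)\Psi=\frac{r\,\psi'(r)}{t}\ \le\ \tfrac83Mh. \tag{4}
$$
Define
$$
\lambda=3Mh,\qquad \delta=\frac{h}{20c},\qquad \mu=\frac{\Gamma\delta}{3},\qquad q=\Big\lceil\frac{31\ell}{1+Mh}\Big\rceil .
$$
Because $1+Mh\le7\ell$, we have $q\le40\ell/(1+Mh)$. Therefore
$$
h\le qh\le\frac{40\ell}{M}\le\frac1{100},\qquad \frac\mu\lambda=\frac{\kappa}{540\,c\,(1+Mh)}\ge20q. \tag{5}
$$

*Step 2: A backward walk.* Choose an integer $N$ so large that $\eta=\delta/N$ satisfies $\eta\le\eta_0$ and $b\eta\le Mh/3$. Let $K=20cqN$, so that $K\eta=qh$. Put
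$$
F_i(s,t)=A_i(s,t)-\Psi(s,t)+\mu(s+t).
$$
We construct $(i_k,s_k,t_k)$ for $k\le K$, starting from the worst window. Given the $k$th triple, choose $i_{k+1}$ by statement 3 of Lemma 5. Then let $(s_{k+1},t_{k+1})$ maximize $F_{i_{k+1}}$ over
$$
\mathcal R\cap\{s\le s_k-\eta,\ t\le t_k-\eta\}.
$$
Write $\Phi_k=F_{i_k}(s_k,t_k)$ and
$$
s_k=1-h-k\eta-\alpha_k,\qquad t_k=1-k\eta-\beta_k,
$$
where $\alpha_k,\beta_k\ge0$. As long as $(s_k-\eta,t_k-\eta)\in\mathcal R$, this point is feasible, and (4) gives
$$
\Phi_{k+1}\ge\Phi_k-(\lambda+2\mu)\eta. \tag{6}
$$
Summing (6) and using the definition of $\sigma$ yields
$$
\sigma\ \ge\ A_{i_k}(s_k,t_k)-\Psi(s_k,t_k)\ \ge\ \sigma-\lambda k\eta+\mu(\alpha_k+\beta_k). \tag{7}
$$
By (5), this implies
$$
\alpha_k+\beta_k\le\lambda qh/\mu\le h/20. \tag{8}
$$
For $k<K$, (5) and (8) show in turn that $(s_k-\eta,t_k-\eta)\in\mathcal R$. By induction, the construction continues up to $k=K$.

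For every $k$, including $k=0$, the point $(s_k,t_k)$ maximizes $F_{i_k}$ over $\mathcal R\cap\{s\le s_k,\ t\le t_k\}$.

*Step 3: Exchanging endpoints.* Suppose that $i_k=i_m=i$ with $0<m-k\le2cN$. Put $\tau=(m-k)\eta$, so that $\tau\le h/10$. The rectangle $[s_m,s_k]\times[t_m,t_k]$ has sides of length at least $\tau$, and by (8) it lies in $\mathcal R$.

Apart from $-\Psi$, the function $F_i$ is a function of $s$ plus a function of $t$. Integrating (3) over the rectangle therefore gives
$$
F_i(s_m,t_k)+F_i(s_k,t_m)\ \ge\ \Phi_k+\Phi_m+\Gamma\tau^2.
$$
Each term on the left is at most $\Phi_k$, by the maximality of $(s_k,t_k)$. Using (6) and $\lambda\le\mu$, we obtain
$$
\Gamma\tau^2\le\Phi_k-\Phi_m\le3\mu\tau=\Gamma\delta\tau .
$$
Hence $\tau\le\delta$, that is, $m-k\le N$.

The walk thus satisfies the hypothesis of Lemma 6. On the time scale $k\eta$, its milestones divide $[0,qh]$ into at most $\ell+1$ intervals, each of length at most $h/10$. In particular,
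$$
q\le(\ell+1)/10<\ell. \tag{9}
$$

*Step 4: Adding advances along the milestones.* For $j=0,\dots,q$, take the last milestone $k$ with $k\eta\le\frac45jh$, and denote its triple by $(w_j,\hat s_j,\hat t_j)$. This milestone also satisfies $k\eta\ge\frac45jh-\frac1{10}h$. By (8),
$$
\hat t_j-\hat s_j\ge\tfrac{19}{20}h,\qquad \tfrac1{20}h\le\hat t_{j+1}-\hat s_j\le\tfrac7{20}h\quad(j<q).
$$
So consecutive windows overlap, but only over a short interval. By (7), (5), and $\psi'\ge\frac34M$,
$$
A_{w_j}(\hat s_j,\hat t_j)\ge\sigma+\tfrac34\cdot\tfrac{19}{20}Mh-\tfrac3{100}Mh\ge\sigma+\tfrac23Mh.
$$
On the overlap, the definition of $\sigma$ and the bounds $\psi'\le M$ and $\hat t_{j+1}\ge\frac34$ give
$$
A_{w_{j+1}}(\hat s_j,\hat t_{j+1})\le\sigma+\tfrac7{15}Mh.
$$
Subtract these inequalities and apply statement 1 of Lemma 5 at time $\hat s_j$:
$$
\tfrac15Mh\le x_{w_j}(\hat t_j)-x_{w_{j+1}}(\hat t_{j+1})+\operatorname{dist}(w_j,w_{j+1}).
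$$
The buses $w_j$ lie in order on a shortest path, so the distances sum to at most $\ell$. Summing over $j<q$ gives
$$
\tfrac15qMh\le x_{w_0}(\hat t_0)-x_{w_q}(\hat t_q)+\ell\le A_{w_0}(\hat t_q,\hat t_0)+2\ell\le6\ell .
$$
Together with (9), this yields $q(1+Mh)<31\ell$, contrary to the definition of $q$. Hence (2) holds. ∎

The sine function entered the proof only through Lemma 4. The bound on $W(T)$ therefore holds for any $C^1$ vector field on a convex set whose Jacobian is everywhere the negative of a Laplacian supported on $G$, provided that each difference $\theta_i-\theta_j$ across an edge stays in an interval of length $\rho$. This includes linear consensus with arbitrary directed weights.

## IV. Lower Bounds for Radial and Meshed Networks

All examples in this section have positive coefficients $a_{ij}$ and permanently cohesive trajectories. Two of them use a wave that circulates around a cycle, so we first record how such a wave forces a large spread.

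**Lemma 7 (Persistent Waves).** *Let $Z,\nu>0$ and $T\ge4\pi/\nu$, and let $\theta$ be a solution of (1) that is cohesive on $[0,2T]$. Suppose that on this interval some $\theta_i$ stays within $Z/2$ of a constant plus a sinusoid of amplitude $Z$ and angular frequency $\nu$. Then $W(T)\ge2Z\nu/\pi$.*

*Proof.* Within $[T,2T]$, the angle $\theta_i$ rises by at least $Z$ over one half period and falls by at least $Z$ over another. Thus $\dot\theta_i\ge Z\nu/\pi$ at some time in $[T,2T]$, and $\dot\theta_i\le-Z\nu/\pi$ at another. The monotonicity in Lemma 4 gives the claim. ∎

### A. Arbitrary Graphs

**Theorem 8 (Diameter and Circumference Are Both Necessary).** *There is an absolute constant $\varepsilon_0>0$ such that $\mathcal K(G)\ge\varepsilon_0(c+\ell)$ for every connected graph $G$. This remains true if the supremum is restricted to reciprocal lines and permanently cohesive trajectories.*

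*Proof. Diameter.* Let $o$ be an endpoint of a shortest path of length $\ell$, and put $k_i=\operatorname{dist}(o,i)$. Take $p=0$ and lossless lines with $a_{ij}=n^{-\max\{k_i,k_j\}}$. Define
$$
g_i=\sum_{j\in\mathcal N(i)}a_{ij}(k_i-k_j).
$$
Then $g_o<0$, while $g_i\ge n^{-k_i}-(n-1)n^{-k_i-1}>0$ for $i\ne o$. We may therefore set $d_i=g_i/(k_i-\frac12)>0$.

Across any line, $k_i-k_j\in\{-1,0,1\}$. It follows that $\theta_i=(k_i-\frac12)y$ solves (1) whenever $\dot y=-\sin y$. For $0<y(0)<\pi/2$, this trajectory is permanently cohesive and $W=\ell\sin y$. As $y(0)\uparrow\pi/2$, we have $\sin y(1)\to1/\cosh1>1/2$. Hence $\mathcal K(G)\ge\ell/2$.

*Circumference.* By the first part, we may assume that $c$ exceeds a large absolute constant. Label a longest cycle $1,\dots,c$, with indices modulo $c$, and put $\nu=2\pi/c$. Let $\theta_i^*=-\pi/6$ at the even buses of the cycle and $\theta_i^*=0$ at all other buses. Choose reciprocal lines as follows:

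- For odd $i<c$, line $\{i,i+1\}$ has $a=6$ and $\phi=\pi/6$.
- For even $i$, line $\{i,i+1\}$ is lossless with $a=4/\cos(\pi/6)$.
- If $c$ is odd, line $\{c,1\}$ is lossless with $a=5$.
- Every other line is lossless with $a=\nu^2/n$.

Choose $p$ so that $f(\theta^*)=0$, and let $w_{ij}=a_{ij}\cos(\theta_i^*-\theta_j^*-\phi_{ij})$. On the first three kinds of line, the pair $(w_{i,i+1},w_{i+1,i})$ equals $(6,3)$, $(4,4)$, and $(5,5)$, respectively. Set
$$
d_i=w_{i,i+1}-w_{i,i-1}\in\{1,2\}
$$
on the cycle, and $d_i=1$ elsewhere.

On the ball $\|\theta-\theta^*\|_\infty\le\frac14$, all line angles are at most $\frac\pi6+\frac12<\frac\pi3$, so they are subcritical. Lemma 4, applied with the constant curve $\theta^*$, shows that this ball is forward invariant.

Let $z_i(t)=\theta_i^*+\frac14\sin(\nu(i+t))$ on the cycle, and $z_i=\theta_i^*$ elsewhere. Taylor expansion on the cycle gives
$$
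f_i(z)=(w_{i,i+1}-w_{i,i-1})\,\dot z_i+O(\nu^2)=d_i\dot z_i+O(\nu^2).
$$
Off the cycle, $f_i(z)=O(\nu^2)$. Thus the residual of $z$ is at most $C_1\nu^2$ in magnitude, for an absolute constant $C_1$.

Let $\theta(0)=z(0)$ and $T=1/(16C_1\nu^2)$. By Lemma 4, $\|\theta-z\|_\infty\le\frac18$ on $[0,2T]$. For large $c$, Lemma 7 applies and gives $W(T)\ge1/c$. Hence $T\,W(T)\ge c/(64\pi^2C_1)$. ∎

Theorems 2 and 8 determine the order of $\mathcal K(G)$ whenever the diameter is bounded: it is $\Theta(c)$. For example, it is $\Theta(n)$ for complete graphs and wheels, but $\Theta(1)$ for stars of any size. For radial networks, and more generally for bounded circumference, $\mathcal K(G)$ lies between constant multiples of $\ell$ and $\ell\log(2\ell)$.

### B. The Product of Circumference and Diameter

The product in Theorem 2 cannot be replaced by a sum. To show this, we use the coefficients of a high-order central difference formula to make a circulating wave almost linear, even at large amplitude.

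**Theorem 9 (Nearly Quadratic Settling Constant).** *Let $n$ be sufficiently large and let $r=\lceil\log n\rceil$. Let $G_n$ have buses $\mathbb Z/n\mathbb Z$, with lines between buses at cyclic distance at most $r$, so that $c=n$ and $\ell=\Theta(n/\log n)$. With $a_{ij}\ne a_{ji}$ allowed,*
$$
\frac{n^2}{16\pi^3r^2}\le\mathcal K(G_n)=O(n^2).
$$

*Proof.* The upper bound is Theorem 2. For the lower bound, define
$$
b_k=\frac{2(-1)^{k+1}}{k}\,\frac{\binom{2r}{r+k}}{\binom{2r}{r}},\qquad H(y)=\sum_{k=1}^rb_k\sin(ky).
$$
The binomial theorem gives $H'(y)=1-\binom{2r}{r}^{-1}(2\sin\frac y2)^{2r}$, and so
$$
|H(y)-y|\le|y|^{2r+1}.
$$
The identity $\sum_{k=1}^rk\binom{2r}{r+k}=\frac r2\binom{2r}{r}$ gives $\sum_kk^2|b_k|=r$.

Take $d_i=1$, $p_i=0$, $\phi_{ij}=0$, and $a_{i,i\pm k}=|b_k|\pm b_k/2>0$. Put
$$
\nu=\frac{2\pi}{n},\qquad Z=\frac1{r\nu},\qquad z_i(t)=Z\sin(\nu(i+t)).
$$
Then $|\dot z_i|\le1/r$ and $|z_{i\pm k}-z_i\mp k\dot z_i|\le k^2Z\nu^2/2$. Therefore
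$$
|f_i(z)-\dot z_i|\le Z\nu^2\sum_kk^2|b_k|+|H(\dot z_i)-\dot z_i|\le\nu+r^{-2r-1}\le2\nu .
$$

Let $\theta(0)=z(0)$. The shifted vector $(\theta_{i+1})_i$ also solves (1), so Lemma 4 shows that $\max_i|\theta_{i+1}-\theta_i|$ never exceeds $1/r$. All line angles of $\theta$ and of $z$ are thus at most $1<\pi/2$ for all time.

With $T=1/(8r\nu^2)$, Lemma 4 gives $\|\theta-z\|_\infty\le Z/2$ on $[0,2T]$. For large $n$, Lemma 7 then gives $W(T)\ge2/(\pi r)$. Multiplying by $T$ proves the claim. ∎

## V. Slow Settling on a Lossy Feeder

The preceding examples attain their bounds near a single time. We now show that one trajectory, with moderate parameters, can have spread at least of order $1/t$ over an exponentially long interval. The mechanism is a discrete form of the slow motion of viscous shocks [16]. Related transition layers in oscillator chains appear in [17].

Consider the path $1,\dots,n$ with
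$$
d_i=a_{ij}=1,\qquad \phi_{ij}=\tfrac\pi6,\qquad p_i=-\sin\tfrac\pi3,\qquad \theta_i(0)=(n-i)\tfrac\pi6. \tag{10}
$$
The initial state would be an equilibrium if $p_1$ were zero. Thus (10) describes a drop in injection at bus 1, in a frame rotating at the pre-fault frequency.

**Theorem 10 (Exponentially Long Algebraic Transient).** *The trajectory (10) is permanently cohesive. There is an absolute constant $\varepsilon_1>0$ such that*
$$
W(t)\ge\varepsilon_1/t\qquad\text{for }1\le t\le\varepsilon_12^{n/2}.
$$

*Proof.* Put $e_i=\frac\pi6+\theta_i-\theta_{i+1}$ for $1\le i<n$, with $e_0=0$ and $e_n=\frac\pi3$. Then (1) reads
$$
\dot\theta_i=\sin e_{i-1}-g(e_i),\qquad g(e)=\sin\tfrac\pi3-\sin(\tfrac\pi3-e). \tag{11}
$$
On $[0,\frac\pi3]$, the function $g$ is increasing and $e/2\le g(e)\le\sin e$. The second inequality is an equality only at the endpoints.

By (11), the box $[0,\frac\pi3]^{n-1}$ is forward invariant for $(e_1,\dots,e_{n-1})$. Hence all line angles stay at most $\frac\pi6$, below the critical angle $\frac\pi3$. Since $\dot\theta(0)\le0$, Lemma 4 gives $\dot\theta(t)\le0$ for all $t$.

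*Nearly stationary profiles.* Set $\zeta_0=\frac\pi6$. Define $\zeta_{j-1}=\arcsin g(\zeta_j)$ for $j\le0$, and $\zeta_j=\frac\pi3-\zeta_{-j}$ for $j>0$. Then $\sin\zeta_{j-1}=g(\zeta_j)$ for all integers $j$. The map $\zeta\mapsto\arcsin g(\zeta)$ lies below the identity on $(0,\frac\pi3)$ and equals $\zeta/2+O(\zeta^2)$ near zero. Hence $\zeta_{-j}\le C_22^{-j}$ for $j\ge0$, with $C_2$ absolute.

For $1\le k\le n/2$, let $\chi$ be the state with $\chi_n=0$ and $e_i=\zeta_{i-k}$ for $1\le i<n$. Then $\chi\le\theta(0)$. The entries of $f(\chi)$ vanish except for
$$
f_1(\chi)=-\sin\zeta_{-k},\qquad f_n(\chi)=-\sin\zeta_{k-n}.
$$
Lemma 4 therefore gives
$$
\theta(t)\ge\chi-C_22^{-k}t\,\mathbf 1\qquad(t\ge0). \tag{12}
$$
Since $\max_i\dot\theta_i$ is non-increasing, (12) with $k=\lfloor n/2\rfloor$ implies
$$
\max_i\dot\theta_i(t)\ge-C_22^{-\lfloor n/2\rfloor}\qquad(t\ge0). \tag{13}
$$

*Position of the layer.* Let
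$$
S(t)=\sum_{i=1}^{n-1}\big(\tfrac\pi3-e_i(t)\big)=(n-1)\tfrac\pi6-\theta_1(t)+\theta_n(t).
$$
At the state $\chi$, this sum is at most $\frac\pi3k+C_2$. Using (12) and $\theta_n(t)\le0$, we get
$$
S(t)\le\tfrac\pi3k+2C_2\qquad\text{for }t\le2^k. \tag{14}
$$

For a bound in the other direction, let $m(t)=-\min_i\dot\theta_i(t)$. Equation (11) gives $e_i/2\le e_{i-1}+m(t)$, and induction gives $e_i\le(2^{i+1}-2)\,m(t)$. Fix an integer $j_0$ with $\frac\pi3j_0\ge2C_2+1$. If $k+j_0\le n/2$, the first $k+j_0$ terms of the sum show that
$$
S(t)\ge\tfrac\pi3(k+j_0)-2^{k+j_0+2}\,m(t).
$$
Comparing with (14), we find $m(t)\ge2^{-k-j_0-2}$ for $t\le2^k$.

Given $t\ge1$, take $k=\max\{1,\lceil\log_2t\rceil\}$. If $t\le\varepsilon_12^{n/2}$ with $\varepsilon_1$ small enough, then $k+j_0\le n/2$, and so $m(t)\ge2^{-j_0-3}/t$. Combining this with (13), and decreasing $\varepsilon_1$ if necessary, proves the theorem. ∎

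Any exponential estimate for this trajectory whose prefactor is polynomial in $n$ must therefore have rate $O(n2^{-n/2})$. Such an estimate certifies even a modest tolerance only after an exponentially long time. Theorem 2 shows that the spread falls below $\varepsilon$ by time $O(n\log n/\varepsilon)$.

## VI. Conclusion

For cohesive transients of the first-order droop model, circumference and diameter bound the settling time, whatever the parameters and the number of buses. Both quantities are necessary. In particular, a family of graphs has a uniformly bounded settling constant if and only if its circumferences and diameters are bounded.

We have not determined $\mathcal K(G)$ up to a constant factor for every graph. We do not know whether the logarithm is needed for trees, and our product lower bound uses asymmetric coefficients. A much smaller absolute constant would also be needed before the settling law could be used numerically alongside the certificates of [1].

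## Appendix: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Statement 1 holds across each line by the definition of $\rho$. Summing along a shortest path gives it for all pairs of buses.

For fixed $h$, consider the vector $u(s)=A(s,s+h)$. Up to scaling and a constant multiple of $\mathbf 1$, it is the difference of two solutions in $\mathcal P$. By Lemma 4, $\dot u=-L(s)u$, and the entries of $u(s)$ lie between the extreme entries of $u(0)=x(h)$. Statement 1 then gives
$$
|A_i(s,s+h)-x_1(h)|\le\ell. \tag{15}
$$
In particular, $|x_1(s+h)-x_1(s)-x_1(h)|\le\ell$.

Choose $\omega$ so that $x_1(T)=0$, and suppose that $|x_1|$ attains its maximum $m$ at $h$. Then $|x_1(T-h)|\ge m-\ell$. Hence $h'=\min\{h,T-h\}\le T/2$ satisfies $|x_1(h')|\ge m-\ell$, and
$$
m\ge|x_1(2h')|\ge2(m-\ell)-\ell .
$$
Thus $m\le3\ell$, and (15) gives statement 2.

Finally, $\ddot\theta$ is bounded on $[0,T]$. Taylor's formula therefore gives
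$$
u(s)=\big(I-\eta L(s-\eta)\big)\,u(s-\eta)+O(\eta^2),
$$
uniformly in $s$ and $h$. For small $\eta$, the matrix $I-\eta L$ is row-stochastic, and its $i$th row is supported on $\mathcal N(i)\cup\{i\}$. This proves statement 3. Each argument also applies to $-x$. ∎

*Proof of Lemma 6.* We erase the loops of a segment $i_k,\dots,i_{m-1}$ as follows. Set $k_0=k$. Let $k_{a+1}$ be one more than the last index in the segment at which $i_{k_a}$ occurs, and stop when $k_P=m$. The buses $i_{k_0},\dots,i_{k_{P-1}}$ form a simple path from $i_k$ to $i_{m-1}$. If all returns within the segment have length at most $N$, then
$$
k_{a+1}-k_a\le N+1\le2N. \tag{16}
$$

We first show that no return is longer than $N$. Otherwise, let $(k,m)$ be a shortest return with $m-k>N$, and erase the loops of $i_k,\dots,i_{m-1}$. By minimality, (16) holds. The last bus of the resulting path is equal or adjacent to its first bus $i_k=i_m$. So either $P\le2$, or the path closes into a simple cycle of length $P$. In both cases $P\le c$, which gives $m-k\le2cN$, contrary to the hypothesis.

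Now erase the loops of the whole walk, taking $k=0$ and $m=K+1$. This produces a simple path $Q$ from $i_0$ to $i_K$, with buses $v_a=i_{k_a}$ for $0\le a<P$, and (16) holds.

Let $Q'$ be a shortest path of $G$ from $i_0$ to $i_K$, and let $v_a,v_{a'}$ be consecutive visits of $Q'$ to $Q$. Either the part of $Q'$ between them is an edge of $Q$, or it forms a simple cycle with the part of $Q$ between them. In both cases $|a-a'|\le c-1$.

Traverse $Q'$, and retain each visit $v_a$ whose index exceeds all earlier ones. The retained indices run from $0$ to $P-1$ in steps of at most $c-1$. The corresponding buses are distinct and lie in order on $Q'$. By (16), their times $k_a$ are the required milestones. ∎
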